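# Optimal Uniform Confidence Bands for the Marginal Treatment Effect Function with an Arbitrarily Distributed Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how narrow a uniform confidence band for the marginal treatment effect (MTE) function can be, as a function of the distribution of the instrument. We study the additively separable model with unrestricted covariate effects and a randomly assigned instrument that shifts a probit or logit index by a bounded amount. The shift may be weak or strong, it may be discrete, continuous or mixed, and its distribution may change with the sample size. Its characteristic function defines a sequence of concentration parameters, the first of which is essentially the usual one. We show that the minimax width is an explicit functional of this sequence, up to constants that depend on neither the instrument nor the sample size. One band attains this width for all instrument distributions at once. It uses an estimated propensity score and is valid in finite samples. The formula yields a necessary and sufficient condition for consistency, and exact rates for weak, discrete and mixed instruments.

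*Keywords*: marginal treatment effect; uniform confidence band; minimax rate; weak instruments; discrete instruments.

*JEL Classification*: C14, C21, C26.

## 1 Introduction

The marginal treatment effect is the average gain from treatment at a given level of unobserved resistance to treatment (Björklund and Moffitt, 1987; Heckman and Vytlacil, 2005). Its shape shows whether people select into treatment on their gains. Inference on that shape requires a band that covers the whole function.

Tsuda, Jin and Okui (2025) construct such a band, with width of order $\sqrt{\log n/(nh_n^3)}$ at bandwidth $h_n$. They assume that covariate effects are linear, or at least estimable faster than the MTE. Once these effects are removed, all variation in the propensity score is equally useful, and the instrument disappears from the order of the width. In applications, however, the instrument often moves the propensity score only a little, and the covariates spread it over the plotted range. The estimated shape may then reflect the functional form chosen for the covariates (Devereux, 2022; Pan et al., 2024). This raises the question of how much a given instrument itself reveals about the MTE function.

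We answer this question for every instrument distribution of bounded range. Let $S$ be the instrument's contribution to the selection index, with distribution $\nu$ and variance $\sigma^2$. Define
$$
\psi(\omega):=1-|Ee^{\mathrm i\omega S}|^2,\qquad F_j=F_j(\nu):=n\inf_{j-1<\omega\le j}\frac{\psi(\omega)}{\omega^2},\quad j=1,2,\dots \tag{1.1}
$$
The number $F_1$ is within a factor of four of the usual concentration parameter $n\sigma^2$. The others measure the strength of the instrument at finer resolutions. For smoothness $s>0$ and independent standard normal variables $g_j,g_j'$, put
$$
\rho_n(\nu):=\min_{N=0,1,\dots}\left\{(N+1)^{-s}+E\sup_t\Big|\sum_{j=1}^N\frac{g_j\cos jt+g_j'\sin jt}{\sqrt{F_j}}\Big|\right\}. \tag{1.2}
$$
The expectation is read as $\infty$ if $F_j=0$ for some $j\le N$.

Our main theorem states that $\rho_n(\nu)$ is the minimax width of a uniform confidence band. No logarithmic factor is lost, and the constants do not depend on $n$ or $\nu$. The upper bound is attained by a band that knows neither $\nu$ nor the propensity score. The lower bound holds even if both are known and only the shape of the MTE is sought.

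The formula has several consequences.

- If the range of $S$ shrinks to zero, the entire MTE function is consistently estimable exactly when $n\sigma^2\to\infty$. This is the familiar condition for a single linear IV coefficient.
- For a binary instrument, the minimax width is U-shaped in strength. At the best strength, no instrument has a better rate.
- Adding a strong binary instrument to a weak continuous one raises $F_1$ to order $n$ but leaves the rate unchanged.

The proof faces three difficulties. First, the instrument acts by translation, but the index has bounded support, so Fourier analysis does not apply directly. We show that the control function can be made periodic at no cost in information, provided that the period is a multiple of a difference of two values of $S$. Second, the optimal weights can be irregular and heavy tailed. We condition on the realized instrument values and combine truncation with chaining. Third, the lower bound must recover the expected supremum in (1.2) for an arbitrary sequence $F_j$. We obtain it by simulating the selection model exactly from a Gaussian regression.

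Section 2 sets out the model, and Sections 3 and 4 define the estimator and the band. Section 5 states the main theorem, Section 6 evaluates it for particular instruments, and Section 7 discusses limitations. The appendices contain the proofs.

### 1.1 Related literature

Additive separability and the use of separate regressions for the two treatment arms follow Carneiro and Lee (2009) and Brinch, Mogstad and Wiswall (2017). Das, Newey and Vella (2003) study selection models with nonparametric covariate effects. Relative to Tsuda, Jin and Okui (2025), we drop linearity, any rate condition on the covariate effects, and the restriction to a fixed data distribution. We add random assignment and an additive selection index, so the two models are not nested.

The closest work concerns weak identification. Ren (2026) gives robust inference for finite-dimensional MTE models with a discrete instrument, and observes that the first-stage $F$-statistic can mislead there. Han (2020) interprets weak instruments in nonparametric triangular models as concurvity and analyzes a penalized series estimator. The preprint arXiv:2612.39251 obtains minimax mean-square rates for nonparametric IV regression under weak identification. We know of no earlier characterization of the optimal MTE band for each instrument distribution.

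The role of periodicity in identification with discrete instruments appears in D'Haultfœuille and Février (2015); see also Torgovitsky (2015). Near-zeros of a Fourier multiplier likewise govern boxcar deconvolution (Johnstone and Raimondo, 2004). We account for bias as in Donoho (1994), and we borrow the idea of chaining robust mean estimators from Bartl and Mendelson (2025). The simulation step in the lower bound is in the spirit of a Bernoulli factory (Keane and O'Brien, 1994).

### 1.2 Notation

The Euclidean norm is $|a|$. With $q=\lceil s\rceil-1$, the Hölder norm $\|f\|_s$ is the sum of the sup norms of $f,\dots,f^{(q)}$ and the $(s-q)$-Hölder seminorm of $f^{(q)}$. We write $\operatorname{osc}f:=\sup f-\inf f$, and $[y]_\tau$ for $y$ clipped to $[-\tau,\tau]$. A distribution is *lattice* if its support lies in an arithmetic progression. For $a\in[0,\infty)^N$, let
$$
G_a(t):=\sum_{j=1}^Na_j(g_j\cos jt+g_j'\sin jt),\qquad \Gamma(a):=E\sup_t|G_a(t)|,
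$$
$$
\operatorname{dist}_a(r,r')^2:=\sum_{j=1}^Na_j^2\{|e^{\mathrm ij(r-r')}-1|^2+(r-r')^2\}.
$$
Unless we say otherwise, constants $c,C$ and those in $\asymp$ depend only on the quantities $(s,M,A,I,J,\Phi,\alpha)$ introduced below. They do not depend on $n$ or $\nu$.

## 2 Framework

We observe $n$ independent copies of $(Y,D,X,Z)$. Here $X$ denotes covariates, $Z$ denotes excluded instruments, and
$$
Y=DY_1+(1-D)Y_0,\qquad D=\mathbb 1\{V\le\Phi(T+S)\},\qquad T=\gamma(X),\quad S=\zeta(Z).
$$
The link $\Phi$ is the standard normal or logistic distribution function, with density $\phi$. The functions $\gamma$ and $\zeta$ are unknown.

**Assumption 1.**

1. $V$ is uniform on $(0,1)$ and independent of $X$, and $Z$ is independent of $(Y_0,Y_1,V,X)$.
2. $E[Y_d\mid X,V]=\mu_d(X)+\lambda_d(V)$ for $d=0,1$.

No functional form or smoothness is imposed on $\mu_0$ and $\mu_1$.

**Definition 1 (Region of the band).** Fix $A\in(0,1]$ and compact intervals $I,J$ with $|J|\ge2A$ and $J+[-6A,6A]\subset I$. The band is constructed on $\mathcal P:=\Phi(J)$.

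The number $A$ will bound $|S|$, and $I$ is an interval on which $T$ has positive density. We normalize $E[\mu_d(X)\mid T\in I]=0$. The target is
$$
\theta(p):=E[Y_1-Y_0\mid V=p,\,T\in I]=\lambda_1(p)-\lambda_0(p).
$$
Since $MTE(p,x)=\theta(p)+\mu_1(x)-\mu_0(x)$, the function $\theta$ gives the shape of the MTE at every covariate value.

Define the control functions
$$
k_1(r):=\frac1{\Phi(r)}\int_0^{\Phi(r)}\lambda_1,\qquad k_0(r):=\frac1{1-\Phi(r)}\int_{\Phi(r)}^1\lambda_0 .
$$
Then $E[Y\mid X,Z,D=d]=\mu_d(X)+k_d(T+S)$. Differentiating the definitions gives
$$
\theta(\Phi(r))=k_1(r)-k_0(r)+\frac{\Phi(r)k_1'(r)+\{1-\Phi(r)\}k_0'(r)}{\phi(r)}. \tag{2.1}
$$
Because $\mu_d$ is unrestricted, information about the shape of a control function $k$ comes from
$$
\Delta k(t,u):=k(t+u)-\int k(t+u')\,\nu(du').
$$
For $k(r)=e^{\mathrm i\omega r}$, the mean square of $\Delta k$ is $\psi(\omega)$, while $|k'|^2=\omega^2$. This explains the ratio in (1.1).

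## 3 Estimation

Fix a level $\alpha\in(0,1)$. The estimator uses the constants $s$ and $M$ from Section 5.

*First stage.* Let $\hat\gamma,\hat\zeta$ be estimates from an independent sample. Set $\hat T_i=\hat\gamma(X_i)$, $\hat S_i=\hat\zeta(Z_i)$ and $\hat P_i=\Phi(\hat T_i+\hat S_i)$. Let $\hat\nu$ be the empirical distribution of the $\hat S_i$. Let $\hat N$ be the smallest minimizer in (1.2) for $\hat\nu$, and put $\hat a:=(F_j(\hat\nu)^{-1/2})_{j\le\hat N}$.

*Weighted averages.* Put $\delta:=\sqrt{4M/(\alpha n)}$ and split $I$ into $\lfloor|I|/(3\delta)\rfloor$ bins of equal length $h$. Let $n_B$ be the number of $\hat T_i$ in bin $B$, and let $\hat f$ be the resulting histogram density on $I$. Define
$$
\tilde Y_{1i}:=D_iY_i/\hat P_i,\qquad \tilde Y_{0i}:=(1-D_i)Y_i/(1-\hat P_i).
$$
For a weight $w\in L^2(I\times[-A,A],dt\otimes\hat\nu)$ and $x\ge1$, set
$$
\hat L_d(w,x):=\sum_B\sum_{i:\hat T_i\in B}\left[\frac{\tilde Y_{di}}{n_B}\int_Bw(t,\hat S_i)\,dt\right]_{\tau},\qquad\tau:=\frac{\|w\|}{\sqrt{nx}}.
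$$

*Derivatives.* Cover $J$ by $n_J:=\lceil|J|/(2A)\rceil$ subintervals $J_0$ of length $2A$. On each, take the weights $w_r$ of Lemma 1(i) below, applied to $\hat\nu$ and $\hat N$. Choose sets $\mathcal N_l\subset J_0$ with $|\mathcal N_0|=1$, $|\mathcal N_l|\le2^{2^l}$ and
$$
\sup_{r\in J_0}\sum_{l\ge0}2^{l/2}\operatorname{dist}_{\hat a}(r,\mathcal N_l)\le C\,\Gamma(\hat a). \tag{3.1}
$$
Appendix A shows that such sets exist. Let $r_l$ be a point of $\mathcal N_l$ nearest to $r$ in this metric. Put $x_*:=\log(8n_J/\alpha)$, $x_l:=x_*+2^{l+2}$ and $\bar l:=\lceil\log_2n\rceil$. Using the first $J_0$ that contains $r$, define
$$
\widehat{k_d'}(r):=\hat L_d(w_{r_0},x_0)+\sum_{l=1}^{\bar l}\hat L_d(w_{r_l}-w_{r_{l-1}},x_l).
$$

*The MTE.* Take $w_\circ$ and $\Lambda$ from Lemma 1(ii), applied to $\hat\nu$ and $\hat f$, and set
$$
\hat k_d(r):=\hat L_d(w_\circ,x_*)+\int\Lambda(dy)\int_y^r\widehat{k_d'}(v)\,dv .
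$$
The estimator $\hat\theta$ substitutes these estimates into (2.1) and clips the result to $[-2\sqrt M,2\sqrt M]$. We set $\hat\theta=0$ if $\hat N=0$, if there are no bins, or if some bin is empty.

## 4 Uniform confidence band

The band is
$$
\hat\theta(p)-c_{1-\alpha}\,\rho_n(\hat\nu)\ \le\ \theta(p)\ \le\ \hat\theta(p)+c_{1-\alpha}\,\rho_n(\hat\nu),\qquad p\in\mathcal P. \tag{4.1}
$$
The constant $c_{1-\alpha}$ comes from Appendix E and does not depend on $n$ or on the instrument. The factor $\rho_n(\hat\nu)$ depends on the data only through the empirical characteristic function of the $\hat S_i$. It can therefore be computed before any outcome is observed. No pretest for instrument strength is involved.

**Remark 1.** The band includes an allowance for bias. It remains valid when $\theta$ is only partially identified, as with a fixed binary instrument. Some prior knowledge of smoothness is generally needed for honest nonparametric inference (Low, 1997).

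## 5 Minimax theory

We fix $s>0$ and $M\ge1$ and impose the following conditions.

**Assumption 2.** $|S|\le A$ and $|T|\le M$. The variable $T$ has a density that is at most $M$ everywhere and at least $1/M$ on $I$.

**Assumption 3.** $E[Y_d^2\mid X,V]\le M$ and $\|\lambda_d\|_s\le M$ on $[0,1]$, for $d=0,1$.

Assumption 2 contains no relevance condition, and it even allows $S=0$. The case $s=2$ corresponds to the smoothness used by Tsuda, Jin and Okui (2025).

**Assumption 4.** The pair $(\hat\gamma,\hat\zeta)$ is independent of the sample, $|\hat\zeta|\le A$, and $Ee_n^2\le M/n$, where
$$
e_n:=\max_i|\hat T_i-T_i|+\Big\{\frac1n\sum_i(\hat S_i-S_i)^2\Big\}^{1/2}.
$$

The leading example is a linear index with bounded regressors whose second-moment matrix is uniformly nonsingular. Maximum likelihood over a compact convex set, computed on $n$ separate observations and with $\hat\zeta$ clipped, then satisfies Assumption 4 for large enough $M$. The coefficients on $Z$ may be arbitrarily small. Splitting the sample costs only a constant, since $\rho_{2n}\ge\rho_n/\sqrt2$.

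The first lemma inverts $\Delta$ on a bounded interval. Here $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(I\times[-A,A],dt\otimes\nu)$.

**Lemma 1.** *Let $\nu$ be any distribution on $[-A,A]$. Suppose that $N\ge1$ and $F_1,\dots,F_N>0$, and put $a:=(F_j^{-1/2})_{j\le N}$. The weights below work simultaneously for all $m(t,u)=\mu(t)+k(t+u)$ with $\mu\in L^2(I)$ and $\|k\|_{s+1}<\infty$ on $I+[-A,A]$.*

*(i) For each interval $J_0\subset J$ of length $2A$, there are weights $w_r$, $r\in J_0$, with*
$$
|\langle w_r,m\rangle-k'(r)|\le CN^{-s}\|k\|_{s+1},\quad\|w_r\|\le C\sqrt n\,|a|,\quad\|w_r-w_{r'}\|\le C\sqrt n\operatorname{dist}_a(r,r').
$$

*(ii) For each bounded probability density $f$ on $I$, there are a weight $w_\circ$ and a probability measure $\Lambda$ on $J$ with*
$$
\langle w_\circ,m\rangle=\int f\mu+\int k\,d\Lambda,\qquad\|w_\circ\|\le C\|f\|_\infty\sqrt n\,|a|.
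$$

The second lemma shows that these inner products can be estimated with Gaussian tails, despite the generated regressor. Let $\mathcal G$ be generated by $(\hat\gamma,\hat\zeta)$, by $X_1,\dots,X_n$, and by the unordered collection of the $Z_i$. Let $\bar\mu_d(t)$ be the average of $\mu_d(X_i)$ over the units in the bin containing $t$. Put $m_d(t,u):=\bar\mu_d(t)+k_d(t+u)$. Inner products now refer to $\hat\nu$.

**Lemma 2.** *Under Assumptions 1–4, there is a constant $n_0$ such that the following holds for $n\ge n_0$. On an event $\mathcal A\in\mathcal G$ of probability at least $1-\alpha/2$, no bin is empty, $\hat f\le C$, $|\int\hat f\bar\mu_d|\le Cn^{-1/2}$, and*
$$
\Pr\Big(|\hat L_d(w,x)-\langle w,m_d\rangle|>C\|w\|\sqrt{x/n}\ \Big|\ \mathcal G\Big)\le e^{-x}
$$
*for $d=0,1$, every $\mathcal G$-measurable $w$, and every $x\ge1$.*

The third lemma shows that estimating the instrument's distribution does not change the order of the width.

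**Lemma 3.** *Under Assumptions 2 and 4, $E\rho_n(\hat\nu)\le C\rho_n(\nu)$.*

We can now state the main result. The *width* of a band is the supremum over $\mathcal P$ of the distance between its boundaries.

**Theorem 4.** *The following statements hold for every $n$ and every distribution $\nu$ on $[-A,A]$.*

*(i) Under Assumptions 1–4, the band (4.1) covers $\theta$ on all of $\mathcal P$ with probability at least $1-\alpha$. Its expected width is at most $C\rho_n(\nu)$.*

*(ii) Fix any $\gamma$, $\zeta$ and distribution of independent $X$ and $Z$ that satisfy Assumption 2 with $S\sim\nu$, and treat them as known. Let $\mathcal M$ be the set of models with this design that satisfy Assumptions 1 and 3. For each $\beta\in(0,1)$ there is $c_\beta>0$, not depending on $n$ or the design, such that every estimator $\tilde\theta$ satisfies*
$$
\sup_{\mathcal M}\Pr\Big(\operatorname{osc}_{\mathcal P}(\tilde\theta-\theta)>c_\beta\,\rho_n(\nu)\Big)\ge1-\beta .
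$$
*Consequently, every band with coverage at least $1-\alpha$ over $\mathcal M$ has worst-case expected width at least $c\rho_n(\nu)$.*

The oscillation in (ii) ignores vertical shifts, so the lower bound applies to the shape alone. Its proof uses only binary outcomes.

**Remark 2.** Suppose that $Z$ is randomly assigned only conditionally on $X$, with a known density $q(z\mid x)\ge q_0>0$ relative to a fixed distribution. Retaining unit $i$ with probability $q_0/q(Z_i\mid X_i)$ gives a sample in which $Z$ is independent of $(Y_0,Y_1,V,X)$.

## 6 Implications for particular instruments

Theorem 4 reduces questions about consistency to the sequence (1.1).

**Corollary 5.** *Let $\nu$ depend on $n$ in any way. Then $\rho_n(\nu)\to0$ if and only if $F_j\to\infty$ for each fixed $j$. For fixed $\nu$, this holds exactly when $\nu$ is not lattice. If the range of $S$ tends to zero, it holds exactly when $n\sigma^2\to\infty$.*

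For explicit rates, define
$$
R_1(x):=(\log x/x)^{s/(2s+1)},\qquad R_3(x):=(\log x/x)^{s/(2s+3)}.
$$
These are the classical sup-norm rates for a regression function of smoothness $s$ and for a derivative of smoothness $s$ (Stone, 1982).

**Corollary 6.** *Every $\nu$ satisfies $\rho_n(\nu)\ge cR_3(n)$. Let $U$ be a fixed bounded variable with a density, and let $S_0$ be an independent, fixed, bounded, nondegenerate lattice variable. The following orders hold uniformly over $\kappa,\epsilon\in(0,1]$ such that $n\kappa^2\ge2$, $n\epsilon\ge2$ and $|S|\le A$. The constants may depend on the distributions of $U$ and $S_0$.*

| | Shift $S$ | Order of $\rho_n(\nu)$ |
|---|---|---|
| (a) | $\kappa U$ | $R_1(n\kappa^2)+R_3(n)$ |
| (b) | $\kappa S_0$ | $R_1(n\kappa^2)+\kappa^s$ |
| (c) | $S_0+\kappa U$ | $R_1(n\kappa^2)+R_3(n)$ |
| (d) | $U$ with probability $\epsilon$, otherwise $S_0$ | $R_3(n\epsilon)$ |

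Let $\kappa_*:=(\log n/n)^{1/(2s+3)}$. By (a), weakening a continuous instrument does not affect the rate until $\kappa$ falls below $\kappa_*$. For $s=2$, the width $(\log n/n)^{2/7}$ is attainable exactly when the concentration parameter is at least of order $n^{5/7}(\log n)^{2/7}$.

By (b), a binary instrument of strength $\kappa_*$ attains the best rate available to any instrument. A stronger one does worse, because it cannot detect oscillations whose period equals its step. Cases (c) and (d) have $F_1\asymp n$, yet their rates are determined by the small continuous component.

These results use separability of *each* potential outcome. Local IV estimation needs only a separable gain $Y_1-Y_0$. The next result shows that the distinction matters.

**Proposition 1.** *Keep Assumption 1.1 and let $p_0(X):=\Phi(T+ES)$. For each $|b|\le1/3$ there is a model with binary outcomes, with $E[Y_d\mid X,V]$ quadratic in $V$, and with $MTE(p,x)=2b\{p-p_0(x)\}$. Its sample distribution is within total variation distance $|b|\{nE(S-ES)^4\}^{1/2}$ of the one with $b=0$.*

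Thus, in cases (a) and (b), separability of the gain alone does not reveal even the sign of the slope when $n\kappa^2=o(\sqrt n)$.

## 7 Conclusion

In the separable model, the value of an instrument for uniform inference on the MTE is determined by the concentration parameters $F_1,F_2,\dots$ through (1.2). A single band attains the optimal order for every instrument distribution.

The theorem concerns orders of magnitude. The constant in (4.1) is conservative, and we have not calibrated it for applied use. The analysis also requires an additive selection index, a root-$n$ first stage, and an instrument whose range is small relative to that of the covariate index. Sharp critical values and instruments with unknown dependence on the covariates remain open.

## References

Bartl, D. and S. Mendelson (2025). Uniform mean estimation via generic chaining. arXiv preprint.

Björklund, A. and R. Moffitt (1987). The estimation of wage gains and welfare gains in self-selection models. *Review of Economics and Statistics* 69.

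Brinch, C., M. Mogstad and M. Wiswall (2017). Beyond LATE with a discrete instrument. *Journal of Political Economy* 125.

Carlen, E., E. Lieb and M. Loss (2006). An inequality of Hadamard type for permanents. *Methods and Applications of Analysis* 13.

Carneiro, P. and S. Lee (2009). Estimating distributions of potential outcomes using local instrumental variables with an application to changes in college enrollment and wage inequality. *Journal of Econometrics* 149.

Das, M., W. Newey and F. Vella (2003). Nonparametric estimation of sample selection models. *Review of Economic Studies* 70.

Devereux, P. (2022). Fragility of the marginal treatment effect. Working paper.

D'Haultfœuille, X. and P. Février (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83.

Donoho, D. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

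Han, S. (2020). Nonparametric estimation of triangular simultaneous equations models under weak identification. *Quantitative Economics* 11.

Heckman, J. and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. *Econometrica* 73.

Johnstone, I. and M. Raimondo (2004). Periodic boxcar deconvolution and Diophantine approximation. *Annals of Statistics* 32.

Keane, M. and G. O'Brien (1994). A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation* 4.

Low, M. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25.

Pan, Z., Z. Wang, J. Zhang and Y. Zhou (2024). Marginal treatment effects in the absence of instrumental variables. arXiv:2401.17595.

Ren, M. (2026). Extrapolating LATE with weak IVs. arXiv:2512.23854.

Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10.

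Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* 83.

Tsuda, T., Y. Jin and R. Okui (2025). A uniform confidence band for the marginal treatment effect function. arXiv:2501.17455.

*Weak identification in nonparametric instrumental variables models* (2026). arXiv:2612.39251.

## Appendix A. Preliminaries

We use four standard facts about centered Gaussian vectors and processes.

- The expectation of a seminorm is monotone in the covariance matrix.
- Larger increment variances give a larger expected supremum (Sudakov–Fernique).
- Translating a symmetric convex set cannot increase its probability (Anderson).
- An $L$-Lipschitz function of a standard normal vector has variance at most $L^2$ (Poincaré).

We also use two further results.

*Majorizing measure theorem* (Talagrand, 2014, Theorem 2.4.1). Let $G$ be a centered Gaussian process with canonical metric $\operatorname{dist}$. Its index set has subsets $\mathcal N_l$ with $|\mathcal N_0|=1$, $|\mathcal N_l|\le2^{2^l}$ and $\sup_r\sum_l2^{l/2}\operatorname{dist}(r,\mathcal N_l)\le CE\sup G$, where $C$ is universal.

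*Permanent inequality* (Carlen, Lieb and Loss, 2006). If $\Pi$ is a uniform permutation of $\{1,\dots,n\}$ and $f_i\ge0$, then
$$
E\prod_if_i(\Pi(i))\le\prod_i\Big\{\frac1n\sum_lf_i(l)^2\Big\}^{1/2}. \tag{A.1}
$$

**Lemma 7.** *(i) The function $\Gamma$ is positively homogeneous and nondecreasing in each coordinate, and $c|a|\le\Gamma(a)\le C|a|\sqrt{\log(N+1)}$.*

*(ii) Let $G$ be obtained from $G_a$ by replacing each frequency $j$ by some $\omega_j\in(j-1,j]$. On any interval $L$ of positive finite length, $E\sup_L|G|\asymp\Gamma(a)$, with constants depending only on $|L|$.*

*(iii) If $a_j\ge1$ at $m$ consecutive indices, then $\Gamma(a)\ge c\sqrt{m\log(m+1)}$.*

*Proof.* (i) Monotonicity follows from monotonicity in the covariance, and $G_a(0)\sim N(0,|a|^2)$ gives the lower bound. By Bernstein's inequality for trigonometric polynomials, $\sup|G_a|$ is at most twice its maximum over $CN$ equally spaced points. This gives the upper bound.

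(ii) We have $\big||e^{\mathrm i\omega_jt}-1|-|e^{\mathrm ijt}-1|\big|\le|t|$. Hence the increments of $G$ are dominated by those of $\sqrt2\{G_a(t)+|a|g_0t\}$, where $g_0$ is an independent standard normal. The same holds with $G$ and $G_a$ interchanged. Apply Sudakov–Fernique, together with $c|a|\le E\sup|G|\le|a|+2E\sup G$ and its analogue for $G_a$. By stationarity, changing the interval costs a constant.

(iii) By (i), we may take $a_j=1$ on those indices and $a_j=0$ elsewhere. Then $G_a(2\pi l/m)$, $l=1,\dots,m$, are independent $N(0,m)$ variables. ∎

The process $G_a(r)+|a|g_0r$ has canonical metric $\operatorname{dist}_a$, and its expected supremum on $J_0$ is at most $C\Gamma(a)$. The majorizing measure theorem therefore gives (3.1).

Finally, let $q:=\sqrt\psi$ and let $S'$ be an independent copy of $S$. Since $2q(\omega)^2=E|e^{\mathrm i\omega(S-S')}-1|^2$, the function $q$ is even, subadditive and $\sigma$-Lipschitz. If $R$ is the range of $S$, then
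$$
q(\omega)\le\sigma|\omega|\ \text{ for all }\omega,\qquad q(\omega)\ge\sigma|\omega|/2\ \text{ for }|\omega|\le\pi/R. \tag{A.2}
$$
As $R\le2$, the second bound covers $|\omega|\le1$. Thus $F_1\ge n\sigma^2/4$, $F_j\le\min(n\sigma^2,n/j^2)$, and $cn^{-1/2}\le\rho_n(\nu)\le1$.

## Appendix B. Proof of Lemma 1

Since $F_1>0$, we have $\sigma>0$. For a pair $(v,v')$ in $[-A,A]^2$, put $\epsilon:=|v-v'|$ and
$$
\mathcal D:=\int_I|k(t+v)-k(t+v')|^2dt=\int_{I+\min(v,v')}|k(x+\epsilon)-k(x)|^2dx .
$$
Let $E_*$ denote expectation under the probability measure $\nu_*:=\epsilon^2(\nu\otimes\nu)/(2\sigma^2)$. Since $\iint\mathcal D\,d\nu\,d\nu=2\|\Delta k\|^2$,
$$
E_*[\mathcal D/\epsilon^2]=\|\Delta k\|^2/\sigma^2. \tag{B.1}
$$

**Part (i).** Translate so that $J_0=[-A,A]$. Then $[-7A,7A]\subset I$.

*Step 1: periodization.* Fix a pair with $\epsilon>0$. Let $b\in[3A,5A]$ be the smallest multiple of $\epsilon$ that is at least $3A$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,A]$ and $1$ on $[2A,\infty)$. Define
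$$
k_b(x):=\{1-\chi(x)\}k(x)+\chi(x)k(x-b),\qquad x\in[-A,b+A].
$$
For $x\in J_0$, we have $k_b(x)=k(x)=k_b(x+b)$. So $k_b$ extends to a $b$-periodic function that equals $k$ on $J_0$ and satisfies $\|k_b\|_{s+1}\le C\|k\|_{s+1}$. Write $k_b(x)=\sum_lc_le^{\mathrm i\omega_lx}$, where $\omega_l=2\pi l/b$.

*Step 2: periodization preserves the size of $\Delta k$.* Write $k(x)-k(x-b)$ as a sum of $b/\epsilon$ increments of length $\epsilon$. For $x\in[-A,b+A]$, their left endpoints lie in $[-6A,6A]\subset I+\min(v,v')$. Minkowski's inequality gives
$$
\int_{-A}^{b+A}|k(x)-k(x-b)|^2dx\le b^2\mathcal D/\epsilon^2. \tag{B.2}
$$
For $x=t+u$ and $x'=t+u'$ with $t\in[0,b]$,
$$
\begin{aligned}
k_b(x)-k_b(x')={}&\{1-\chi(x)\}\{k(x)-k(x')\}+\chi(x)\{k(x-b)-k(x'-b)\}\\
&+\{\chi(x)-\chi(x')\}\{k(x'-b)-k(x')\}.
\end{aligned}
$$
Square this identity and integrate over $t\in[0,b]$ and $(u,u')\sim\nu\otimes\nu$. By Parseval's identity, the left side gives $2b\sum_l|c_l|^2\psi(\omega_l)$. The first two terms on the right contribute at most $C\|\Delta k\|^2$, because $t$ and $t-b$ lie in $I$. The last contributes at most $C\sigma^2\mathcal D/\epsilon^2$, by (B.2) and $|\chi(x)-\chi(x')|\le C|u-u'|$. Averaging over $(v,v')$ and using (B.1), we obtain
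$$
E_*\sum_l|c_l|^2\psi(\omega_l)\le C\|\Delta k\|^2. \tag{B.3}
$$

*Step 3: inversion.* Fix a smooth even $\varphi:\mathbb R\to[0,1]$ that equals $1$ near zero and vanishes outside $[-1,1]$. Define the linear functional
$$
Q_rk:=E_*\sum_l\mathrm i\omega_l\,\varphi(\omega_l/N)\,c_le^{\mathrm i\omega_lr}.
$$
The sum is the convolution of $k_b'$, at bandwidth $1/N$, with a Schwartz kernel that has integral one and vanishing higher moments. Hence $|Q_rk-k'(r)|\le CN^{-s}\|k\|_{s+1}$ on $J_0$.

At most two values of $l$ have $|\omega_l|\in(j-1,j]$. For these values,
$$
\omega_l^2/\psi(\omega_l)\le na_j^2,\qquad|e^{\mathrm i\omega_lt}-1|\le|e^{\mathrm ijt}-1|+|t|.
$$
The Cauchy–Schwarz inequality and (B.3) now give
$$
|Q_rk|\le C\sqrt n\,|a|\,\|\Delta k\|,\qquad|Q_rk-Q_{r'}k|\le C\sqrt n\operatorname{dist}_a(r,r')\|\Delta k\|.
$$
Let $\mathcal H$ be the closure of the space of functions $\Delta k$. Let $w_r\in\mathcal H$ be the Riesz representer of $\Delta k\mapsto Q_rk$. The last display gives both norm bounds. Every $w\in\mathcal H$ satisfies $\int w(t,u)\nu(du)=0$ for almost all $t$. Therefore $\langle w_r,m\rangle=\langle w_r,\Delta k\rangle=Q_rk$.

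**Part (ii).** For $t\in I$ and a pair with $\epsilon>0$, let $y$ be the smallest point of $t+v+\epsilon\mathbb Z$ in $J$. It exists because $\epsilon\le|J|$. Let $\Lambda$ be the distribution of $y$ when $t\sim f$ and $(v,v')\sim\nu_*$ independently. Define
$$
\ell(k):=\iint f(t)k(t+u)\,\nu(du)\,dt-\int k\,d\Lambda
=E_*\!\int f(t)\{k(t+v)-k(y)\}\,dt-E_*\!\int f(t)\Delta k(t,v)\,dt .
$$
Both $t+v$ and $y$ lie in $I+v$. They are joined by at most $|I|/\epsilon$ steps of length $\epsilon$, whose left endpoints lie in $I+\min(v,v')$. Put $\iota(x):=|k(x+\epsilon)-k(x)|$ on that interval and $\iota:=0$ elsewhere. Then
$$
|k(t+v)-k(y)|\le\sum_{|l|\le|I|/\epsilon}\iota(t+v+l\epsilon),\qquad\int\iota\le(|I|\mathcal D)^{1/2}.
$$
By (B.1), the first term of $\ell(k)$ is bounded in absolute value by
$$
C\|f\|_\infty E_*[\mathcal D^{1/2}/\epsilon]\le C\|f\|_\infty\|\Delta k\|/\sigma.
$$
The second term has the same bound by Cauchy–Schwarz, because the density of $\nu_*$ has $L^2(\nu\otimes\nu)$ norm at most $\sqrt2A/\sigma$.

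Let $w\in\mathcal H$ represent $\ell$, and set $w_\circ:=f-w$. Then $\langle w_\circ,m\rangle=\int f\mu+\int k\,d\Lambda$. The norm bound follows from $1\le1/\sigma\le\sqrt n\,a_1$. ∎

## Appendix C. Proof of Lemma 2

Assumption 3 implies $|\mu_d|\le C$ and $\|k_d\|_{s+1}\le C$ on $[-M-1,M+1]$. For large $n$, we have $h\in[3\delta,6\delta]$.

*The event $\mathcal A$.* Markov's inequality gives $\Pr(e_n>\delta)\le\alpha/4$. When $e_n\le\delta$, the count $n_B$ is at least the number of $T_i$ in the middle third of $B$. It is at most the number of $T_i$ within $\delta$ of $B$. Chernoff bounds therefore give
$$
nh/(6M)\le n_B\le4Mnh\quad\text{for all }B,
$$
outside a further event of probability $C\sqrt ne^{-c\sqrt n}$. This implies $\hat f\le C$.

The number $\int\hat f\bar\mu_d$ is the average of $\mu_d(X_i)$ over $\{i:\hat T_i\in I\}$. When $e_n\le\delta$, this set differs from $\{i:T_i\in I\}$ only in units with $T_i$ within $\delta$ of an endpoint of $I$. Their expected number is at most $4Mn\delta$. Also $E[\mu_d(X)\mid T\in I]=0$. The inequalities of Markov and Chebyshev then give $|\int\hat f\bar\mu_d|\le Cn^{-1/2}$ for both $d$, outside a further event of probability $\alpha/8$.

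Let $\mathcal A\in\mathcal G$ be the event that $e_n\le\delta$ and these bounds hold. It has probability at least $1-\alpha/2$ for $n\ge n_0$.

*The mean.* From now on, we work on $\mathcal A$ and condition on $\mathcal G$. By Assumption 1.1, the instrument values are allocated to the units by a uniform permutation $\Pi$. Given $\Pi$, the units are independent, and the distribution of unit $i$ depends on $\Pi$ only through $\Pi(i)$.

Assume $w\ne0$. Let $\xi_i$ be the $i$th summand of $\hat L_d(w,x)$ before clipping, with $\xi_i=0$ if $\hat T_i\notin I$. For units in a bin, $\hat P_i$ is bounded away from $0$ and $1$. Hence $E[\tilde Y_{di}^2\mid\Pi]\le C$, and for every $t$ in the bin of unit $i$,
$$
\big|E[\tilde Y_{di}\mid\Pi]-\mu_d(X_i)-k_d(t+\hat S_i)\big|\le C(\delta+|\hat S_i-S_i|).
$$
Each $\hat S_i$ has distribution $\hat\nu$, and $E(\hat S_i-S_i)^2\le\delta^2$. By Cauchy–Schwarz,
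$$
\Big|\sum_iE\xi_i-\langle w,m_d\rangle\Big|\le C\delta\|w\|,\qquad
\sum_iE\xi_i^2\le C\sum_B\frac h{n_B}\int_B\!\int w^2\,d\hat\nu\,dt\le\frac{C\|w\|^2}n .
$$
Clipping changes the mean by at most $\sum_iE\xi_i^2/\tau\le C\|w\|\sqrt{x/n}$.

*The deviation.* Put $\bar\xi_i:=[\xi_i]_\tau-E[\xi_i]_\tau$ and $z=\pm1/(4\tau)$, so that $|2z\bar\xi_i|\le1$. Apply (A.1) with $f_i(l)=E[e^{z\bar\xi_i}\mid\Pi(i)=l]$. Jensen's inequality and the bound $e^y\le1+y+y^2$ for $|y|\le1$ give
$$
Ee^{z\sum_i\bar\xi_i}\le\prod_i\big(Ee^{2z\bar\xi_i}\big)^{1/2}\le\exp\Big(2z^2\sum_iE\xi_i^2\Big)\le e^{Cx}.
$$
Thus $|\sum_i\bar\xi_i|\le4(C+2)\tau x$, except with probability $2e^{-2x}\le e^{-x}$. Finally, $\tau x=\|w\|\sqrt{x/n}$. ∎

## Appendix D. Proof of Lemma 3

Let $N$ attain the minimum in (1.2) for $\nu$. If $N=0$, the claim follows from $\rho_n(\hat\nu)\le1$. Otherwise, Lemma 7(i) gives
$$
\pi_n:=\sum_{j\le N}F_j^{-1}\le C\rho_n(\nu)^2.
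$$
We show that $F_j(\hat\nu)\ge F_j/256$ for all $j\le N$, except with probability $C\pi_n$. This suffices, since then $E\rho_n(\hat\nu)\le16\rho_n(\nu)+C\rho_n(\nu)^2$.

Consider a complex variable $W$ with $|W|\le1$ and variance $v>0$. Its empirical variance is $n^{-1}\sum|W_i-EW|^2-|\bar W-EW|^2$. The first term has mean $v$ and variance at most $4v/n$, and the second has mean $v/n$. So the empirical standard deviation is within a factor of two of $\sqrt v$, except with probability $C/(nv)$.

Let $\nu_n$, $\sigma_n$ and $q_n$ refer to the empirical distribution of the true $S_i$. Taking $W=S$ shows that $\sigma/2\le\sigma_n\le2\sigma$, except with probability $C/F_1$. We work on this event, where (A.2) gives $F_1(\nu_n)\ge F_1/16$.

For $2\le j\le N$, let $\omega_0$ minimize $q$ on $[j-1,j]$, and put $q_0:=q(\omega_0)$. Then $0<F_j\le nq_0^2/(j-1)^2$. The set
$$
\Omega:=\{\omega\in[j-1,j]:|\omega-\omega_0|\le12q_0/\sigma\}
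$$
has a $q_0/(8\sigma)$-net of at most 100 points that includes $\omega_0$. Taking $W=e^{\mathrm i\omega S}$ shows that $q/2\le q_n\le2q$ on this net, except with probability $C/F_j$. Since $q_n$ is $2\sigma$-Lipschitz, it follows that $q_n\ge q_0/4$ on $\Omega$. On $[j-1,j]\setminus\Omega$, subadditivity and (A.2) give
$$
q_n(\omega)\ge q_n(\omega-\omega_0)-q_n(\omega_0)\ge\sigma|\omega-\omega_0|/4-2q_0\ge q_0 .
$$
Therefore $F_j(\nu_n)\ge nq_0^2/(16j^2)\ge F_j/64$.

Replacing $S_i$ by $\hat S_i$ changes $q_n(\omega)$ by at most $|\omega|e_n$. Hence $F_j(\hat\nu)^{1/2}\ge F_j(\nu_n)^{1/2}-\sqrt n\,e_n$. By Assumption 4, $\sqrt n\,e_n\le\min_{j\le N}\sqrt{F_j}/16$, except with probability $C\pi_n$. A union bound completes the proof. ∎

## Appendix E. Proof of Theorem 4(i)

The bound on the expected width is Lemma 3. For coverage, note that $|\hat\theta-\theta|\le4\sqrt M$ always. A large $c_{1-\alpha}$ therefore handles the case $\hat N=0$, where $\rho_n(\hat\nu)=1$. It also handles $n<n_0$, where $\rho_n(\hat\nu)\ge c$.

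In the remaining case, condition on $\mathcal G$ and work on $\mathcal A$. For each $d$ and $J_0$, level $l$ of the estimator involves at most $2^{2^{l+1}}$ weights. We have $\sum_l2^{2^{l+1}}e^{-x_l}\le e^{-x_*}$. So the deviation bound of Lemma 2 holds for all weights used, including $w_\circ$, except with probability $2(n_J+1)e^{-x_*}\le\alpha/2$.

On this event, Lemma 1(i) and (3.1) give, for all $r$,
$$
|\widehat{k_d'}(r)-\langle w_{r_{\bar l}},m_d\rangle|\le C|\hat a|+C\sum_{l=1}^{\bar l}2^{l/2}\operatorname{dist}_{\hat a}(r_l,r_{l-1})\le C\Gamma(\hat a).
$$
Since $m_d$ is bounded, they also give
$$
|\langle w_{r_{\bar l}}-w_r,m_d\rangle|\le C\sqrt n\,2^{-\bar l/2}\,\Gamma(\hat a)\le C\Gamma(\hat a).
$$
Adding the bias $C\hat N^{-s}$ yields $\sup_J|\widehat{k_d'}-k_d'|\le C\rho_n(\hat\nu)$.

By Lemmas 1(ii) and 2,
$$
\Big|\hat L_d(w_\circ,x_*)-\int k_d\,d\Lambda\Big|\le C(|\hat a|+n^{-1/2}).
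$$
Hence $\sup_J|\hat k_d-k_d|\le C\rho_n(\hat\nu)$ as well. Equation (2.1) gives $\sup_{\mathcal P}|\hat\theta-\theta|\le C\rho_n(\hat\nu)$, with overall probability at least $1-\alpha$. ∎

## Appendix F. Proof of Theorem 4(ii)

Let $\eta\in(0,1/2)$ be a small number, chosen at the end. The constants below do not depend on it.

*Step 1: frequencies and amplitudes.* Let $N$ be the smallest positive integer with $\Gamma((F_j^{-1/2})_{j\le N})\ge N^{-s}$. Evaluating (1.2) at $N-1$ gives $\rho_n(\nu)\le(1+2^s)N^{-s}$. By homogeneity, there are finite $0\le a_j\le F_j^{-1/2}/2$ with
$$
\Gamma(a)=N^{-s}/2\ge c\rho_n(\nu). \tag{F.1}
$$
If $F_N=0$, take $a$ supported on its last coordinate. Since $a_j^2F_j<1$, there are $\omega_j\in(j-1,j]$ with
$$
na_j^2\psi(\omega_j)\le\omega_j^2. \tag{F.2}
$$
Put $G(r):=\sum_ja_j(g_j\cos\omega_jr+g_j'\sin\omega_jr)$. The vector $g=(g_j,g_j')_{j\le N}$ is the parameter, and it has a standard normal prior.

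*Step 2: the models.* Fix a smooth $\chi_0$ that equals $1$ on $[-M-1,M+1]$ and is supported in $L:=[-M-2,M+2]$. Set
$$
k(r):=\eta\chi_0(r)\int_0^rG,\qquad K:=k\circ\Phi^{-1},
$$
$$
\lambda_1(p):=\{pK(p)\}',\qquad\lambda_0(p):=-\{(1-p)K(p)\}',\qquad\mu_0=\mu_1:=-\int k(T+u)\,\nu(du).
$$
To meet the normalization of Section 2, move a common constant from $\mu_d$ to $\lambda_d$. Let $Y_d\in\{-1,1\}$ have conditional mean $\mu_d(X)+\lambda_d(V)$. Then
$$
E[Y\mid X,Z,D]=\Delta k(T,S),\qquad\theta_g(\Phi(r))=\eta G(r)/\phi(r)\quad(r\in J).
$$
The distribution of $(X,Z,D)$ does not depend on $g$.

Call $g$ *admissible* if $\|\lambda_d\|_s\le M$, $|\mu_d+\lambda_d|\le1$ and $|\Delta k|\le c_0$, where $c_0$ is the absolute constant in Step 3. An admissible $g$ defines a model in $\mathcal M$.

The derivative $G^{(l)}$ is distributed as the same series with amplitudes $a_j\omega_j^l$. Lemma 7 thus gives $E\sup_L|G^{(l)}|\le CN^l\Gamma(a)$. For $0<\vartheta\le1$, the $\vartheta$-Hölder seminorm of a function $f$ is at most $2N^\vartheta\|f\|_\infty+N^{\vartheta-1}\|f'\|_\infty$. Hence $E\|G\|_s\le CN^s\Gamma(a)\le C$ on $L$. All three quantities in the definition of admissibility are at most $C\eta\|G\|_s$. By Markov's inequality, $g$ is admissible with prior probability at least $1-C\eta$.

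*Step 3: simulation from a Gaussian regression.* Fix a smooth odd $2\pi$-periodic function $\sum_{l\ge1}b_l\sin ly$ that equals $y$ on $[-1,1]$. Let $\xi$ take the value $l\operatorname{sign}(b_l)$ with probability proportional to $|b_l|$. Then $E\xi^2<\infty$. With an independent standard normal $\varepsilon$ and $c_0:=e^{-1/2}/\sum_l|b_l|$,
$$
E\sin(\xi y+\varepsilon)=c_0y\qquad(|y|\le1).
$$
Consider the experiment that observes $(X_i,Z_i,D_i)$, independent copies $\xi_i$ of $\xi$, and
$$
W_i:=\xi_i\,\Delta k(T_i,S_i)/c_0+\varepsilon_i .
$$
Draw $Y_i\in\{-1,1\}$ with mean $\sin W_i$. For admissible $g$, the resulting sample $(Y_i,D_i,X_i,Z_i)$ has exactly the distribution in Step 2. Any estimator is therefore a randomized estimator in this Gaussian experiment.

*Step 4: the posterior.* The function $\Delta k$ is linear in $g$. So the posterior of $g$ is normal with covariance $\Sigma=(\mathrm{Id}+H)^{-1}$, where
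$$
g^\top Hg=c_0^{-2}\sum_i\xi_i^2\,\Delta k(T_i,S_i)^2.
$$
For complex numbers $z_j$,
$$
\int_{-M}^M\Big|\sum_jz_je^{\mathrm i\omega_jt}\Big|^2dt\le C\sum_{j,l}|z_j||z_l|e^{-M^2(\omega_j-\omega_l)^2/2}\le C\sum_j|z_j|^2.
$$
The first inequality majorizes the indicator of $[-M,M]$ by a Gaussian function. The second uses $|\omega_j-\omega_l|\ge|j-l|-1$.

Now $\Delta k(t,u)$ is the real part of such a sum, with
$$
z_j=\frac{\eta a_j(g_j-\mathrm ig_j')}{\mathrm i\omega_j}\big(e^{\mathrm i\omega_ju}-Ee^{\mathrm i\omega_jS}\big).
$$
The density bound on $T$ and (F.2) give $E\Delta k(T,S)^2\le C\eta^2|g|^2/n$ for every $g$. Thus $EH\preceq C\eta^2\mathrm{Id}$.

*Step 5: the posterior remains spread out.* Define the seminorm $\|g\|_\circ:=\operatorname{osc}_J(G/\phi)$. Let $\Psi(\Sigma)$ be its expectation under $N(0,\Sigma)$, and put $\Psi_0:=\Psi(\mathrm{Id})$.

Choose $t_1,t_2\in J$ with $\phi(t_1)\ne\phi(t_2)$. The standard deviation of $G(t_1)/\phi(t_1)-G(t_2)/\phi(t_2)$ is at least $|a|\,|1/\phi(t_1)-1/\phi(t_2)|$. Hence $\Psi_0\ge c|a|$. Also $\sup_J|G|\le\|g\|_\circ+C|G(t_1)|$. Lemma 7(ii) and (F.1) then give
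$$
\Psi_0\ge c\Gamma(a)\ge c\rho_n(\nu).
$$
Since $\Sigma\preceq\mathrm{Id}$, we have $\Psi(\Sigma)\le\Psi_0$. Since $\Sigma^{1/2}\succeq\mathrm{Id}-H$, we have $E\Sigma^{1/2}\succeq(1-C\eta^2)\mathrm{Id}$. For an independent standard normal vector $g^*$, Jensen's inequality gives
$$
E\Psi(\Sigma)\ge E\|(E\Sigma^{1/2})g^*\|_\circ\ge(1-C\eta^2)\Psi_0 .
$$
Markov's inequality, applied to $\Psi_0-\Psi(\Sigma)$, shows that $\Psi(\Sigma)\ge\Psi_0/2$ except with probability $C\eta^2$.

Fix such a $\Sigma$. Let $\varsigma$ be the Lipschitz constant of $x\mapsto\|\Sigma^{1/2}x\|_\circ$, and put
$$
p_\Sigma:=\Pr\{\|\Sigma^{1/2}g^*\|_\circ\le\eta\Psi(\Sigma)\}.
$$
This seminorm dominates a linear functional of Euclidean norm $\varsigma$, so $p_\Sigma\le\eta\Psi(\Sigma)/\varsigma$. The inequalities of Poincaré and Chebyshev give $p_\Sigma\le4\varsigma^2/\Psi(\Sigma)^2$. Together these bounds imply $p_\Sigma^3\le4\eta^2$.

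*Step 6: conclusion.* Given the data, consider the set of $g$ with $\operatorname{osc}_{\mathcal P}(\tilde\theta-\theta_g)\le\eta^2\Psi_0/4$. It lies in a translate of $\{g:\|g\|_\circ\le\eta\Psi_0/2\}$. When $\Psi(\Sigma)\ge\Psi_0/2$, Anderson's inequality bounds its posterior probability by $p_\Sigma$.

Average over the data and remove the inadmissible $g$. We find an admissible $g$ for which
$$
\Pr\nolimits_g\big(\operatorname{osc}_{\mathcal P}(\tilde\theta-\theta_g)>\eta^2\Psi_0/4\big)\ge1-C\eta^{2/3}.
$$
Choosing $\eta$ with $C\eta^{2/3}\le\beta$ proves the first claim.

For a band, apply this claim to its midpoint with $\beta=(1-\alpha)/2$. Whenever the band covers $\theta$, the oscillation of the midpoint's error is at most the width. Under some model in $\mathcal M$, the width therefore exceeds $c_\beta\rho_n(\nu)$ with probability at least $(1-\alpha)/2$. ∎

## Appendix G. Proofs for Section 6

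*Proof of Corollary 5.* If each $F_j\to\infty$, then $\limsup\rho_n\le(N+1)^{-s}$ for every $N$. Conversely, Lemma 7(i) gives $\rho_n\ge\min(j^{-s},cF_j^{-1/2})$ for every $j$. A fixed distribution is non-lattice exactly when $\psi>0$ on $(0,\infty)$. Together with continuity and (A.2), this proves the second claim. If the range tends to zero, (A.2) gives $n\sigma^2/4\le F_j\le n\sigma^2$ for each fixed $j$ and all large $n$. ∎

*Proof of Corollary 6.* We start with a general calculation. Let $x,y\ge2$, and write $\Gamma_N$ for the expectation in (1.2). If $F_j\ge c\min(x,y/j^2)$ for all $j\le N$, Lemma 7(i) gives
$$
\Gamma_N\le C\sqrt{N\log(N+1)}\,(x^{-1/2}+Ny^{-1/2}). \tag{G.1}
$$
Suppose instead that $F_j\le C\min(x,y/j^2)$ at $j=\lceil l\omega_0\rceil$, $l=1,2,\dots$, for a fixed $\omega_0\ge1$. Then the reverse of (G.1) holds for $N\ge\omega_0$. To see this, keep only the indices with $l$ between $\lfloor N/\omega_0\rfloor/2$ and $\lfloor N/\omega_0\rfloor$. Replace their frequencies by $l\omega_0$ using Lemma 7(ii), rescale time, and apply Lemma 7(iii).

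Adding $(N+1)^{-s}$ to the right side of (G.1) and minimizing over $N$ gives the order $R_1(x)+R_3(y)$. The first claim follows with $x=y=n$ and $\omega_0=1$, because $F_j\le n/j^2$.

Let $\psi_U$ be the function $\psi$ for $U$. By (A.2) and the Riemann–Lebesgue lemma, $\psi_U(\omega)\asymp\min(\omega^2,1)$. Fix $\omega_1\ge1$ with $|Ee^{\mathrm i\omega_1S_0}|=1$. The same equality holds at all multiples of $\omega_1$.

(a) Here $F_j\asymp\min(n\kappa^2,n/j^2)$. Take $x=n\kappa^2$, $y=n$ and $\omega_0=1$.

(b) We have $F_j\le C\min(n\kappa^2,n/j^2)$ for all $j$, and $F_j=0$ at $j=\lceil\omega_1/\kappa\rceil$. This gives the lower bound. By (A.2), $F_j\ge cn\kappa^2$ for $j\le c/\kappa$. The upper bound follows from Lemma 7(i) with $N=\lfloor\min\{c/\kappa,R_1(n\kappa^2)^{-1/s}\}\rfloor$.

(c) We have $\psi(\omega)\ge\psi_U(\kappa\omega)$, with equality at the multiples of $\omega_1$. Take $x=n\kappa^2$, $y=n$ and $\omega_0=\omega_1$.

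(d) The law of total variance gives $\psi\ge\epsilon\psi_U$. At the multiples of $\omega_1$, we have $|Ee^{\mathrm i\omega S}|\ge1-2\epsilon$, and so $\psi\le4\epsilon$. Take $x=y=n\epsilon$ and $\omega_0=\omega_1$, and note that $R_1\le R_3$. ∎

*Proof of Proposition 1.* Put $K(p,x):=b\{p-p_0(x)\}^2$. Given $X=x$ and $V=p$, let $Y_1,Y_0\in\{-1,1\}$ have means $\partial_p\{pK\}$ and $-\partial_p\{(1-p)K\}$. Both means are bounded by $3|b|\le1$, and their difference is $2b\{p-p_0(x)\}$.

The observed outcome satisfies
$$
E[Y\mid X,Z,D]=b\{\Phi(T+S)-\Phi(T+ES)\}^2.
$$
Relative to $b=0$, the $\chi^2$ divergence of one observation is thus at most $b^2E(S-ES)^4$. This also bounds its Kullback–Leibler divergence. Additivity over observations and Pinsker's inequality complete the proof. ∎
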